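# Upper and lower bounds for splitting the posterior of a normal mixture into nearly identical factors

Claude

*Autonomous unpublished manuscript*

**Summary.** The rejection sampler of Dai (2017) divides the data into groups and needs the resulting factors of the posterior to be alike. For normal mixtures it deals the sorted observations to the groups in turn. This paper determines how far that allocation can be improved. Let $n$ observations come from a univariate mixture of a known number $K\ge2$ of normal densities, with distinct means, a common variance and the conjugate prior. Divide them into $\iota\ge2$ groups of equal size at least $n^\epsilon$. The loss $\Lambda$ of an allocation is the total Kullback–Leibler divergence between the $\iota$th root of the posterior and the factors. With probability tending to one, the sorted allocation has $\Lambda\ge c\iota^2/n$. Under a Diophantine condition on the means, the best allocation has
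$$\Lambda=\exp\{-\Theta((\log n)^{1+1/d})\},$$
where $d-1$ is the dimension of the rational span of the differences of the means. The condition holds for $K=2$, for algebraic means and for almost all means. For almost all means, a randomised algorithm attains this rate from a root-$n$ consistent estimate, in a nearly linear number of real-number operations.

*Keywords:* Data allocation; Differencing method; Exact Monte Carlo simulation; Exponential polynomials; Mixture models; Monte Carlo Fusion.

## 1. Introduction

A posterior density that is hard to simulate can often be written as $f\propto g_1\cdots g_\iota$, where each factor involves one group of the observations. Dai (2017) showed that independent draws from the factors can be turned into an exact draw from $f$, by a rejection step that uses diffusion bridges and no hat function. The idea has since grown into Monte Carlo Fusion (Dai et al., 2019) and its sequential, recursive and approximate versions (Dai et al., 2023; Chan et al., 2023; Pagani et al., 2026).

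These methods deteriorate when the factors disagree. The analyses of Dai et al. (2023) and Chan et al. (2023) take the disagreement as given and describe it by heterogeneity conditions. When the data are divided only for computational reasons, however, the groups are ours to choose.

### 1.1. Motivation: allocating the observations of a mixture model to groups

Dai (2017, Section 3.3) recommends the equal factors $\sqrt f$, and Dai et al. (2019, Remark 4) recommend $f^{1/\iota}$. For a mixture posterior these roots have no expansion in conjugate terms, so factors built from groups of data must imitate them. Dai (2017, Section 5.4) sorts the sample and separates the odd ranks from the even ranks, and reports that the sampler fails with random groups. We ask how good this imitation is, and how good any imitation can be.

We know of no earlier answer, but several neighbouring problems have been studied. A fixed number of covariates can be balanced far better by optimisation than by randomisation (Kallus, 2018). The differencing method of Karmarkar and Karp (1982) balances $n$ numbers to within $e^{-c\log^2n}$ in polynomial time. Turner et al. (2020) obtain $e^{-c(\log^2 n)/s}$ for random vectors with independent coordinates in dimension $s=O(\sqrt{\log n})$. A mixture likelihood has no sufficient statistic of fixed dimension, so these results do not apply to it. Kernel thinning (Dwivedi and Mackey, 2021) treats infinite-dimensional classes, with errors that decay as a power of $n$. Bayesian coresets (Campbell and Broderick, 2019) may reweight and discard observations, whereas a factorisation must use each observation exactly once.

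### 1.2. The new results and the structure of the paper

We consider well-specified normal mixtures with a common variance, and equal groups whose size is at least a power of $n$. The loss of the sorted allocation is at least $c/n$ for two groups, and it diverges when $\iota\gg\sqrt n$. We construct an allocation whose loss is below every power of $n$. Under a Diophantine condition on the means, we prove that it is optimal up to the constant in the exponent.

The rate depends on the arithmetic of the means. In outline, the reason is as follows. The parameter derivatives of the log-likelihood up to order $r$ span a space of dimension about $r^d$. Balancing this space between the groups gives a loss of $n^{-cr}$. This can be done while the dimension is a small multiple of $\log n$. At a large multiple, the space contains a function that singles out the most extreme observation, which only one group can hold. The same scale $\log n$ occurs when equally weighted points are designed to match Gaussian moments (Diakonikolas et al., 2025, Proposition 3.1).

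Section 2 states the results and treats the sorted allocation. Section 3 gives the construction, Section 4 the lower bound, and Section 5 a discussion. Two auxiliary lemmas are proved in the appendices.

## 2. Methodology

### 2.1. Preliminaries

We use the parameterisation of Dai (2017, Section 5.1). Let $x=(u,\eta,\delta)\in\mathbf R^q$ with $q=2K$. The weights are $p_k\propto e^{u_k}$ with $u_K=0$, the means are $\theta_k=\delta_k/\eta$, and the variance is $\eta^{-2}$. Put
$$h(z;x)=\Big(\frac{\eta^2+c_0}{2\pi}\Big)^{1/2}\sum_{k=1}^Kp_ke^{-(\eta z-\delta_k)^2/2},$$
$$\pi_0(x)=(\eta^2+c_0)^{a-1/2}e^{-b\eta^2}\prod_{k=1}^Ke^{-\sigma_k(\delta_k-\eta\mu_k)^2/2}p_k^{\varrho_k},$$
with fixed $a,b,\sigma_k,\varrho_k>0$ and $\mu_k\in\mathbf R$. Let $f(x)\propto\pi_0(x)\prod_{i=1}^nh(z_i;x)$. For $c_0=0$ this is the posterior. For $c_0>0$ it is the smoothed version to which Dai's algorithm is applied.

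An *allocation* is a partition of $\{1,\dots,n\}$ into sets $S_1,\dots,S_\iota$ of size $m=n/\iota$. It may depend on the data in any way. Define the probability densities
$$g_l(x)\propto\pi_0(x)^{1/\iota}\prod_{i\in S_l}h(z_i;x),\qquad g_*(x)\propto f(x)^{1/\iota}.$$
The *sorted allocation* puts the observation of rank $j$ in group $j$ modulo $\iota$.

**Condition 2.1.** *The $z_i$ are independent draws from the normal mixture density $h^\circ$ with a fixed parameter $x^\circ$, where $K\ge2$, $\eta^\circ>0$ and $\theta_1^\circ<\dots<\theta_K^\circ$. For a fixed $\epsilon>0$ we have $\iota\ge2$, $m\ge n^\epsilon$ and $0\le c_0\le1/n$.*

Define
$$d=1+\dim_{\mathbf Q}\operatorname{span}_{\mathbf Q}\{\theta_k^\circ-\theta_K^\circ:k<K\}.$$
Then $2\le d\le K$, and $d=K$ for Lebesgue almost all means. The next condition is needed only for the matching lower bound.

**Condition 2.2.** *For some $C_0$, every non-zero number $\sum_{k<K}j_k(\theta_k^\circ-\theta_K^\circ)$ with integer coefficients has modulus at least $\exp(-C_0\sum_k|j_k|)$.*

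This holds when $d=2$, since these numbers then form a discrete group. It holds for algebraic means by Liouville's inequality, and for almost all means by the Borel–Cantelli lemma.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $x^\circ$, $\epsilon$ and the prior. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to one. Vectors carry the maximum norm, and TV is the total variation distance.

### 2.2. The loss of an allocation and the acceptance probability

The *loss* of an allocation is
$$\Lambda=\sum_{l=1}^\iota\mathrm{KL}(g_*\,\|\,g_l).$$
Since $\prod_lg_l$ is a constant multiple of $g_*^\iota$, the definition gives $\prod_lg_l=e^{-\Lambda}g_*^\iota$.

To see what $\Lambda$ means for the sampler, consider Algorithm 5 of Dai (2017) under the conditions of that paper. It uses a time $T$ and lower bounds $\underline\phi_l$ for $\phi_l=\nabla^2 g_l/(2g_l)$. It draws $y\sim g_\iota$ and $x_l\sim g_l$, and passes its $l$th test with probability
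$$e^{-|x_l-y|_2^2/(2T)}\,E\exp\Big\{-\int_0^T(\phi_l-\underline\phi_l)\Big\},$$
where the integral is along a Brownian bridge from $x_l$ to $y$. By Girsanov's formula and the invariance of $g_l^2$ for the Langevin diffusion, the average over $x_l$ is $(2\pi T)^{q/2}e^{T\underline\phi_l}g_l(y)$. The overall acceptance probability is therefore
$$e^{-\Lambda}\times(2\pi T)^{q(\iota-1)/2}\,e^{T\sum_{l<\iota}\underline\phi_l}\int g_*^\iota.\tag{1}$$
For given $T$ and lower bounds, the allocation enters only through $e^{-\Lambda}$. Formula (1) is not used in the proofs.

### 2.3. The main results

**Theorem 2.1.** *Under Condition 2.1 the following hold with high probability.*

1. *The sorted allocation has $\Lambda\ge c\iota^2/n$.*
2. *Some allocation has $\Lambda\le\exp\{-c(\log n)^{1+1/d}\}$.*
3. *Every allocation has $\Lambda\ge\exp\{-C(\log n)^{3/2}\}$. If Condition 2.2 holds, every allocation has $\Lambda\ge\exp\{-C(\log n)^{1+1/d}\}$.*

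*Parts 2 and 3 also hold with $\max_l\mathrm{TV}(g_l,g_*)$ in place of $\Lambda$.*

**Theorem 2.2.** *Assume Condition 2.1. Let $\tilde x$ be an estimate, possibly from the same data, with $\|\tilde x-x^\circ\|\le m^{-1/10}$ with high probability. With suitable tuning constants, which depend on $x^\circ$ and $\epsilon$ but not on $n$, Algorithm 1 returns with high probability an allocation with*
$$\Lambda\le\exp\{-c(\log n)^{1+1/K}\}.$$
*It uses at most $n(\log n)^C$ operations, where real arithmetic, comparisons, elementary functions and uniform draws have unit cost.*

**Example 2.1.** For any two-component mixture, the least loss is $\exp\{-\Theta((\log n)^{3/2})\}$. The same holds for three components with means $0,1,2$. For means $0,1,\sqrt2$ the least loss is $\exp\{-\Theta((\log n)^{4/3})\}$.

### 2.4. Reduction to a balancing problem

Up to a term that does not involve $z$, $\log h(z;x)$ equals
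$$\psi(z;x)=-\tfrac12\eta^2z^2+\log H(z;x),\qquad H(z;x)=\sum_kv_ke^{\lambda_kz},$$
where $\lambda_k=\eta\delta_k$ and $v_k=e^{u_k-\delta_k^2/2}$. Define
$$\mathcal L_lF=\sum_{i\in S_l}F(z_i)-\frac1\iota\sum_{i=1}^nF(z_i),$$
$$G_l(x)=\pi_0(x)^{1/\iota}\prod_{i\in S_l}\frac{h(z_i;x)}{h^\circ(z_i)},\qquad G_*=\prod_lG_l^{1/\iota}.$$
The functional $\mathcal L_l$ vanishes on constants, and its weights have absolute sum at most $n$. We have $g_l\propto G_l$ and $g_*\propto G_*$, and
$$D_l(x):=\log\frac{G_l(x)}{G_*(x)}=\mathcal L_l\{\psi(\cdot;x)-\psi(\cdot;x^\circ)\},\qquad\Lambda=\sum_l\log\frac{\int G_l}{\int G_*}.\tag{2}$$

Put $R=2\sqrt{\log n}/\eta^\circ$ and $\Omega=\{z\in\mathbf C:|\Re z|\le R+1,\ |\Im z|\le\kappa\}$. Choose the constant $\kappa\in(0,1)$ so small that every term of $H$ has argument in $[-1,1]$ for $z\in\Omega$ and complex $x$ with $\|x-x^\circ\|\le2\kappa/R$. On that set $\psi$ is holomorphic and
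$$e^{-CR}\le|H|\le e^{CR},\qquad|\psi|\le C\log n.\tag{3}$$
Expand $\psi$ in $x$ to degree $j$, about a centre within $m^{-1/10}$ of $x^\circ$. By Cauchy's estimates on complex lines, at distance $t\le\kappa/(2R)$ from the centre and for all $z\in\Omega$,
$$|\text{Taylor remainder}|\le C(\log n)(tR/\kappa)^{j+1}.\tag{4}$$

Let $\Gamma_s(x)$ be the set of sums of $s$ of the $\lambda_k$, with repetition allowed. Its elements are $s\lambda_K+\sum_{k<K}j_k(\lambda_k-\lambda_K)$ with $j_k\ge0$ and $\sum j_k\le s$. At $x^\circ$ the differences $\lambda_k-\lambda_K=\eta^2(\theta_k-\theta_K)$ generate a free abelian group of rank $d-1$. Hence
$$cs^{d-1}\le\#\Gamma_s(x^\circ)\le Cs^{d-1},\qquad\#\Gamma_s(x)\le(s+1)^{K-1}\ \text{ for all }x.\tag{5}$$

Let $\mathcal Q$ be the real cube $\|x-x^\circ\|\le n^{-2}$. Let $\mathcal N$ be the real cube $\|x-x^\circ\|\le m^{-1/10}$ together with its images under the symmetries of $h$, which are generated by relabelling and by $(\eta,\delta)\mapsto(-\eta,-\delta)$. Call an allocation *regular* if $|\mathcal L_l1_{(-\infty,t]}|\le m^{2/3}$ for all $l$ and $t$.

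**Lemma 2.1.** *With high probability, $\max_i|z_i|\le R$ and the following hold.*

*(a) $\int G_*\le n^C$. For every allocation, $G_*$ and all the $G_l$ lie in $[c,C]$ on $\mathcal Q$, so their integrals are at least $n^{-C}$.*

*(b) For every regular allocation and every $l$, $\int_{\mathbf R^q\setminus\mathcal N}G_l\le e^{-m^{3/4}}$.*

The proof is in Appendix A. We use this event below without further mention.

The second lemma serves both the construction and the lower bound. Part (a) is a form of the growth estimate of Tijdeman (1971). Write $|\Psi|_\rho=\max_{|z|\le\rho}|\Psi(z)|$.

**Lemma 2.2.** *Let $\omega_1,\dots,\omega_N\in[-\Delta,\Delta]$, with repetition allowed. Let $\mathcal E$ be the span of the functions $z^pe^{\omega z}$, where $p$ is less than the multiplicity of $\omega$. For an entire function $\Psi$, let $E$ be the unique element of $\mathcal E$ with the same first $N$ Taylor coefficients at $0$. Let $\rho\ge1$.*

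*(a) $|E|_{\rho'}\le N(\rho'/\rho)^Ne^{2\Delta\rho'}|\Psi|_\rho$ for $\rho'\ge\rho$.*

*(b) $|E-\Psi|_{\rho/2}\le2^{1-N}Ne^{2\Delta\rho}|\Psi|_\rho$.*

*(c) If distinct $\omega_i$ differ by at least $\sigma\in(0,1]$, every coefficient of $E$ has modulus at most $(2N/\sigma)^Ne^{\Delta\rho}|\Psi|_\rho$.*

*(d) If $L\ge15(N+\Delta\rho)$ and $-\rho=y_1<\dots<y_L=\rho$ are equally spaced, then $|E|_\rho\le6^L\max_j|E(y_j)|$.*

The proof is in Appendix B. Note that $E=\Psi$ when $\Psi\in\mathcal E$.

### 2.5. The loss of the sorted allocation

*Proof of Theorem 2.1, part 1.* The sorted allocation is regular, so each $g_l$ gives mass at least $3/4$ to $\mathcal N$. Let $\Sigma_l$ be the sum of the observations in group $l$. Pair each $l\le\lfloor\iota/2\rfloor$ with $l'=l+\lfloor\iota/2\rfloor$.

The difference $\Sigma_{l'}-\Sigma_l$ is a sum of $m\lfloor\iota/2\rfloor\ge n/3$ distinct spacings of the sample. After the probability integral transform, this sum has a beta distribution and exceeds $1/4$ with probability at least $1-e^{-cn}$. Since $h^\circ$ is bounded, with high probability $\Sigma_{l'}-\Sigma_l\ge c$ for all pairs.

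Let $\Phi_t$ fix $\eta$, and send $u_k$ to $u_k+t(\delta_k-\delta_K)$ and $\delta_k$ to $\delta_k+t$. This map preserves volume, and
$$\log h(z;\Phi_tx)=\log h(z;x)+t\eta z+\chi(x,t)$$
for a fixed smooth function $\chi$. Thus $|\partial_t^2\log g_l(\Phi_tx)|\le Cm$ for $x\in\mathcal N$ and $|t|\le1$. Take $t=c/\sqrt m$ with $c$ small. Then on $\mathcal N$,
$$g_l(\Phi_tx)+g_l(\Phi_{-t}x)\ge2\{g_l(\Phi_tx)g_l(\Phi_{-t}x)\}^{1/2}\ge g_l(x).\tag{6}$$

The function $W=\log(g_{l'}/g_l)$ satisfies $W(\Phi_tx)=W(x)+t\eta(\Sigma_{l'}-\Sigma_l)$. Let $A=\{|W|\ge\tau\}$, where $\tau$ is a small enough constant multiple of $m^{-1/2}$. Both $\Phi_t$ and $\Phi_{-t}$ map $\mathcal N\setminus A$ into $A$. Integrating (6) gives $\int_{\mathcal N\setminus A}g_l\le2\int_Ag_l$, and so $\int_Ag_l\ge1/4$. Hence
$$\mathrm{TV}(g_l,g_{l'})=\tfrac12\int|e^W-1|g_l\ge c/\sqrt m.$$
By Pinsker's inequality and the triangle inequality, each pair contributes at least $\mathrm{TV}(g_l,g_{l'})^2$ to $\Lambda$. Therefore $\Lambda\ge c\iota/m=c\iota^2/n$. □

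## 3. Improvement of the sorted allocation

We prove part 2 of Theorem 2.1 and Theorem 2.2 together. For the former take $\tilde x=x^\circ$ and $d'=d$. For the latter take the given $\tilde x$ and $d'=K$. Put
$$r=\lfloor\beta(\log n)^{1/d'}\rfloor,$$
where $\beta\in(0,1)$ is a small constant. In this section $C$ does not depend on $\beta$. So $n^{C\beta}$ is below any prescribed positive power of $m$ once $\beta$ is small enough. Since $d'\ge2$,
$$r^{d'},\ r^2,\ rR\le C\beta\log n.\tag{7}$$

We shall set aside a small fraction of the data as *switches*, each of which can be placed in two ways between two groups. The other observations are sorted and dealt, and the switches cancel the imbalance that remains.

### 3.1. Representing an imbalance by first derivatives

Let $V$ be the real span of the functions $\partial_x^\alpha\psi(\cdot;\tilde x)$ with $1\le|\alpha|\le r$. Choose $\rho=c\sqrt{\log n}\le R/2$ so that $h^\circ\ge m^{-1/10}$ on $[-\rho,\rho+1]$. For a linear functional $\mathcal L$ put
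$$\|\mathcal L\|=\sup\{|\mathcal LF|:F\text{ holomorphic and }|F'|\le1\text{ on }\Omega\}.$$

**Lemma 3.1.** *There are non-random points $y_1,\dots,y_L\in[-\rho,\rho]$, with $L\le C\beta\log n$, and a number $B=n^{C\beta}$ with the following property. For every real functional with $\|\mathcal L\|<\infty$ there is $\zeta\in\mathbf R^L$ with $\|\zeta\|\le B\|\mathcal L\|$ and*
$$\mathcal LF=\sum_j\zeta_jF'(y_j)\qquad\text{for all }F\in V.$$

We say that a vector *represents* $\mathcal L$ if it satisfies the last identity.

*Proof.* For $F\in V$, the chain rule gives $F'=E/H(\cdot;\tilde x)^{r+1}$. Here $E$ is a combination of the functions $z^pe^{\omega z}$ with $p\le r$ and $\omega\in\Gamma_{r+1}(\tilde x)$. By (5), Lemma 2.2 applies with $N\le Cr^{d'}$ and $\Delta\le Cr$. By (7), a non-random $L\le C\beta\log n$ meets the requirement of part (d).

Combine part (d), part (a) with $\rho'=2R$, and (3). Since $R/\rho\le C$, we obtain
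$$\sup_\Omega|F'|\le e^{C(N+L+rR)}\max_j|F'(y_j)|\le B\Big(\sum_jF'(y_j)^2\Big)^{1/2}.$$
Thus on $V$, $\mathcal LF$ is a linear function of the vector $(F'(y_j))_j$, with Euclidean norm at most $B\|\mathcal L\|$. The representing vector of least Euclidean norm has the stated bound. □

### 3.2. Constructing switches by differencing

Put $w=m^{-1/5}$. A *scale* is a power of two in $[n^{-r},m^{-1/20}]$. Write $\partial_yF=F'(y)$. For $j\le L$ and a scale $\gamma$, a *switch of type* $(j,\gamma)$ is a pair of disjoint sets $A^+,A^-$ of observations, of equal size, whose functional
$$\mathcal WF=\sum_{A^+}F(z_i)-\sum_{A^-}F(z_i)$$
satisfies
$$\|\mathcal W-\xi\partial_{y_j}\|\le\frac{\gamma}{2LB}\qquad\text{for some }\xi\in[\gamma,2\gamma].\tag{8}$$

**Lemma 3.2.** *Let $\beta$ be small enough. From a block of $\lfloor m^{4/5}\rfloor$ independent observations, a switch of any given type can be constructed with probability at least $1-n^{-2}$. Its points lie in one or two windows of length $w$, with at most $n^{C\beta}$ points in each. The windows and these numbers depend only on the type.*

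The proof uses the pairing, subtraction and resampling of Karmarkar and Karp (1982) and Turner et al. (2020). The additional requirement here is that one coordinate must reach a prescribed size while the others almost vanish.

*Proof.* A window of length $w$ in $[-\rho,\rho+1]$ contains on average at least $m^{1/2}/2$ points of the block. It contains at least $m^{1/6}$ points except with probability $e^{-c\sqrt m}$.

If $\gamma>2w$, take for $A^-$ one point in $[y_j,y_j+w]$, and for $A^+$ one point in $[y_j+\gamma+w,y_j+\gamma+2w]$. Their distance $\xi$ lies in $[\gamma,2\gamma]$. The error in (8) is at most $C\gamma^2\le C\gamma m^{-1/20}$, which is small enough.

Now let $\gamma\le2w$, and put $\tau=\gamma/w\in[n^{-r},2]$. Take the first $\lfloor m^{1/6}\rfloor$ points of the block that fall in $[y_j,y_j+w]$, and write them as $y_j+wt_i$. The joint density of the $t_i$ is at most $\exp(Cm^{1/6}wR)\le2$. At the price of doubling the failure probability, we may treat them as independent and uniform on $[0,1]$.

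An *item* is a set of these points with signs attached. Its coordinates are $M_p=\sum\pm t_i^p$. Put $s=\lceil18r/\epsilon\rceil$. It is enough to find an item with equally many signs of each kind and
$$M_1\in[\tau,2\tau],\qquad|M_p|\le n^{-2r}\quad(2\le p\le s).\tag{9}$$
Indeed, expand $F$ at $y_j$ and take $\xi=wM_1$. Since $w/\kappa\le n^{-\epsilon/6}$ and $|M_p|\le n$ for all $p$, the error in (8) is at most
$$\sum_{p\ge2}(w/\kappa)^p|M_p|\le2n^{-2r}\le\gamma/(2LB).$$

Set $Q=\lfloor m^{1/30}\rfloor$ and $\nu=\lceil124r/\epsilon\rceil$, so that $Q^\nu\ge n^{4r}$. Set $I=\nu(s-1)$ and $\sigma'=\tau2^{-I/2}$. By (7), both $2^I$ and $e^{s^2}$ are at most $n^{C\beta}$.

*Step 1: making the coordinates independent.* Divide the points into $s$-tuples with positive signs, and let $\Phi(t)=(M_1,\dots,M_s)$.

At the point $t^*_i=i/(s+1)$, the Jacobian $A=(p\,t_i^{*\,p-1})_{p,i}$ has $\|A^{-1}\|\le C_1^s$ for an absolute constant $C_1\ge2$. This is because the coefficients of the $i$th Lagrange polynomial have absolute sum at most $\{2(s+1)\}^{s-1}/\{(i-1)!(s-i)!\}$. The Jacobian is $s^3$-Lipschitz. So on the cube of radius $\varepsilon=(2s^3C_1^s)^{-1}$ about $t^*$, the map $t\mapsto t-A^{-1}\{\Phi(t)-M\}$ is a contraction into that cube whenever $\|M-\Phi(t^*)\|\le\varepsilon/(2C_1^s)$. Hence $\Phi([0,1]^s)$ contains a known cube of side $\sigma=C^{-s}$.

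Off a null set, $\Phi$ is $s!$-to-one, and its Jacobian determinant has modulus $s!\prod_{i<i'}|t_i-t_{i'}|$. If $\Phi(t)$ lies in the known cube, keep the tuple with probability $\prod_{i<i'}|t_i-t_{i'}|$. Otherwise discard it. A tuple is kept with probability $\sigma^s\ge n^{-C\beta}$, and the kept items are uniform on the cube.

From now on condition on which tuples are kept and on their coordinates $2,\dots,s$. The first coordinates are independent and uniform on an interval of length $\sigma$. Since $\nu\to\infty$, we have $\sigma\ge\sigma'$.

*Step 2: setting the scale of the first coordinate.* While the current length $\ell$ of this interval exceeds $Q\sigma'$, perform the following round. Cut the interval into $Q$ equal cells. Within each cell pair the items in index order, discarding at most one, and replace each pair by its difference.

Given the cell labels, the new first coordinates are independent and triangular on $[-\ell/Q,\ell/Q]$. A rejection step with acceptance probability $1/2$ makes them uniform on the middle half of this interval, which has length $\ell/Q$.

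There are at most $Cr$ rounds, since $\log(1/\sigma')\le Cr\log n$. Afterwards keep the items whose first coordinate lies in a fixed subinterval of length $\sigma'$. Each is kept with probability at least $1/Q$. Given all labels and decisions so far, the first coordinates are independent and uniform on this subinterval, and the other coordinates are determined.

*Step 3: reducing the other coordinates.* Initially every $|M_p|$ is bounded by the size of an item, which is at most $n^{C\beta}$. For each $p=2,\dots,s$ perform $\nu$ rounds of pairing and subtraction, using $Q$ equal cells for the current range of coordinate $p$, with no rejection step. Such a round multiplies the bound on $|M_p|$ by $2/Q$ and the other bounds by $2$. In the end, $|M_p|\le n^{C\beta}2^IQ^{-\nu}\le n^{-2r}$ for $2\le p\le s$.

These pairings do not inspect the first coordinates. The final first coordinates are therefore independent. Each is a sum of $2^{I-1}$ differences of independent uniform variables, with mean zero and total variance $\tau^2/12$. By the central limit theorem, each lies in $[\tau,2\tau]$ with probability at least $c$.

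*Counting the items.* Suppose each random selection keeps at least half its expected number. Pairing reduces $X\ge2Q$ items to at least $X/4$. So at every stage there are at least $m^{1/6}Q^{-1}n^{-C\beta}\ge m^{1/10}$ items. By Chernoff's bound, the probability that a selection falls short, or that no final item satisfies (9), is at most $C(\log n)e^{-cm^{1/10}}$. The number of rounds depends only on the type. A final item has at most $s2^{Cr+I}\le n^{C\beta}$ points, half with each sign. □

### 3.3. The allocation algorithm

Index the groups modulo $\iota$, and let $i$ range over the non-negative integers with $2^i<\iota$. A *kit* consists of $\lceil m^{1/10}\rceil$ switches of every type. We use one kit for each pair $(l,i)$. Each of its switches gives one of $A^+,A^-$ to group $l$ and the other to group $l+2^i$. Let $\mathcal K_{l,i}=\sum\pm\mathcal W$ be the sum over this kit, with a plus sign when $A^+$ goes to group $l$.

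There are at most $\iota m^{1/10}(\log n)^C$ switches. Each can therefore be built from its own block of indices, fixed in advance, and with high probability all the constructions succeed. Every group receives the same number of points from switches, and this number is at most $m^{1/9}$. All other observations are sorted and dealt in turn. Whatever the signs, the result is a regular allocation.

Let $\mathcal U_l$ be what $\mathcal L_l$ becomes if each point of a switch is shared between its two groups with weights $1/2$. Then
$$\mathcal L_l=\mathcal U_l+\tfrac12\sum_i(\mathcal K_{l,i}-\mathcal K_{l-2^i,i}),\qquad\sum_l\mathcal U_l=0.$$
The dealt points contribute at most $2R$ to $\|\mathcal U_l\|$, by summation by parts. The contribution of the switches would vanish if each point were moved to the left end of its window, because all kits have the same composition. It is therefore at most $2wm^{1/9}$, and $\|\mathcal U_l\|\le3R$.

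We spread this imbalance over the kits. Define
$$\mathcal Y_{l,i}=\frac1\iota\sum_t\mathcal U_{l-(t\bmod2^i)},$$
where the sum is over the $t\in\{0,\dots,\iota-1\}$ whose binary expansion contains $2^i$. Then $\|\mathcal Y_{l,i}\|\le3R$. Telescoping over the binary digits of each $t$ gives
$$\sum_i(\mathcal Y_{l,i}-\mathcal Y_{l-2^i,i})=\frac1\iota\sum_{t=0}^{\iota-1}(\mathcal U_l-\mathcal U_{l-t})=\mathcal U_l.$$
Hence
$$\mathcal L_l=\tfrac12\sum_i\{(\mathcal K+2\mathcal Y)_{l,i}-(\mathcal K+2\mathcal Y)_{l-2^i,i}\},\tag{10}$$
and the kits can be treated one at a time.

By (8) and Lemma 3.1, a switch of type $(j,\gamma)$ is represented by $\xi$ times the $j$th unit vector, plus an error vector of norm at most $\gamma/(2L)$. We call this sum the vector of the switch.

> **Algorithm 1: allocation by sorting and switching.**
>
> 1. Build all the kits by Lemma 3.2. If a construction fails, output the sorted allocation.
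> 2. Sort the observations that are in no switch, and deal them to the groups in turn.
> 3. For each kit $(l,i)$, let $\zeta$ be the vector of Lemma 3.1 that represents $2\mathcal Y_{l,i}$, and carry out line 4.
> 4. For each scale $\gamma$ in decreasing order, perform $\lceil m^{1/10}\rceil$ rounds. In a round, take one unused switch of each type $(j,\gamma)$ and give it the sign opposite to that of $\zeta_j$ (either sign if $\zeta_j=0$). Then add the $L$ signed vectors to $\zeta$.
> 5. Place the switches according to their signs and output the groups.

*Proof of Theorem 2.1, part 2, and Theorem 2.2.* After a round at scale $\gamma$, the norm of $\zeta$ is at most
$$\max(\|\zeta\|-\gamma,\,2\gamma)+\gamma/2=\max(\|\zeta\|-\gamma/2,\,5\gamma/2).$$
Initially $\|\zeta\|\le6RB\le m^{1/20}/4$, and the largest scale is at least $m^{-1/20}/2$. So $\|\zeta\|\le5\gamma/2$ after the rounds at the largest scale, and by induction after those at every scale. At the end $\zeta$ represents $(\mathcal K+2\mathcal Y)_{l,i}$ and has norm at most $5n^{-r}$. By (10),
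$$|\mathcal L_lF|\le C(\log n)^2n^{-r}\max_j|F'(y_j)|\qquad(F\in V).\tag{11}$$

Let $\|x-x^\circ\|\le m^{-1/10}$, and expand both $\psi(\cdot;x)$ and $\psi(\cdot;x^\circ)$ about $\tilde x$ to degree $r$. By (4), their difference is some $F\in V$ plus a remainder of modulus at most $m^{-r/11}$ on $\Omega$. By (3) and Cauchy's estimate, $|F'(y_j)|\le C\log n$. Then (2) and (11) give
$$|D_l(x)|\le C(\log n)^3n^{-r}+nm^{-r/11}\le m^{-r/12}.$$
By symmetry this holds on all of $\mathcal N$. Lemma 2.1 and (2) now yield
$$\Lambda\le\iota\big(m^{-r/12}+n^Ce^{-m^{3/4}}\big)\le n^{-\epsilon r/13}.$$
This is the required bound, and the bound on total variation follows from Pinsker's inequality.

It remains to count operations. The blocks are disjoint, and each costs at most $(\log n)^C$ operations per point. The space $V$ has at most $(\log n)^C$ explicit spanning functions, so the $\mathcal U_l$ can be evaluated on them in $n(\log n)^C$ operations. Each $\mathcal Y_{l,i}$ is a combination of two sums of consecutive $\mathcal U$'s and is obtained from cumulative sums. Each representing vector requires linear algebra of size $(\log n)^C$. □

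## 4. A lower bound for general allocations

We first find a polynomial that no allocation can balance. We then show that any allocation with very small loss would balance it.

### 4.1. Isolating the most extreme observation

**Lemma 4.1.** *With high probability there is a polynomial $P$, depending on the data, such that $|P|_{4R}\le n^C$ and every allocation has a group $l$ with $|\mathcal L_lP|\ge1/4$.*

*Proof.* Let $Z_1>Z_2$ be the two largest of the $|z_i|$, and let $z^*$ be the observation of modulus $Z_1$. Let $\bar F$ be the survival function of $|z_1|$. By Mills' ratio its hazard rate at $t$ is at most $C(1+t)$. Define $t_n$ by $n\bar F(t_n)=\log n$. Then $t_n$ is of order $\sqrt{\log n}$, and $t_n\le Z_2\le R$ with high probability.

For $0<v\le1$ the hazard bound gives
$$\bar F(vt_n)\le\bar F(t_n)e^{Ct_n^2(1-v)}\le\bar F(t_n)v^{-Ct_n^2}.$$
Choose an even integer $j$ of order $\log n$ with $j\ge2Ct_n^2$. Then
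$$E\sum_i\min(1,|z_i|/t_n)^j=n\int_0^1jv^{j-1}\bar F(vt_n)\,dv\le2\log n.$$
So $\sum_i(z_i/Z_1)^j\le(\log n)^2$ with high probability.

Given $Z_2$, the variable $Z_1$ has the law of $|z_1|$ conditioned to exceed $Z_2$. When $Z_2\le R$, the conditional probability that $Z_1/Z_2\le1+(\log n)^{-3/2}$ is therefore at most $CR^2(\log n)^{-3/2}$, which tends to zero. The Chebyshev polynomial $T_j$ satisfies $T_j(1+t)\ge\frac12(1+\sqrt{2t})^j$ for $t\ge0$. Hence $T_j(Z_1/Z_2)\ge\exp\{c(\log n)^{1/4}\}$ with high probability.

Put
$$P(z)=\Big(\frac z{Z_1}\Big)^j\frac{T_j(z/Z_2)}{T_j(Z_1/Z_2)}.$$
Then $P(z^*)=1$. Since $|T_j|\le1$ on $[-1,1]$, the sum of $|P|$ over the other observations is at most $1/4$. Since $|T_j(t)|\le(1+2|t|)^j$ for complex $t$, and $R/Z_2\le C$, we have $|P|_{4R}\le n^C$. If group $l$ contains $z^*$, then $\mathcal L_l$ gives it weight at least $1/2$, and all other weights have modulus at most one. □

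### 4.2. The functions that a nearly ideal group must balance

In the rest of this section, $H$, $\lambda_k$ and $\Gamma_s$ are taken at $x^\circ$.

**Lemma 4.2.** *Let $s\le\log n$ and $J\to\infty$ be positive integers. If $\mathrm{TV}(g_l,g_*)\le n^{-2J}$, then*
$$\Big|\mathcal L_l\,\frac{d^s}{dz^s}\Big(\frac{z^pe^{\omega z}}{H(z)^s}\Big)\Big|\le n^{8s-J/2}\qquad(0\le p\le s,\ \omega\in\Gamma_s).$$

*Proof.* We have $g_l/g_*=e^{D_l-A}$ for a constant $A$. By Lemma 2.1(a), the mean of $|e^{D_l-A}-1|$ over $\mathcal Q$ is at most $n^{C-2J}$, and $|D_l|\le C$ there. Hence $|A|\le C$, and the mean of $|D_l-A|$ over $\mathcal Q$ is at most $n^{-J}$.

Consider the complex polydisc $\|x-x^\circ\|\le n^{-2}$. By (4), $D_l-A$ is within $n^{-J}$ of its Taylor polynomial of degree $J$ there. A polynomial of degree $J$ is bounded on this polydisc by $C^J$ times the mean of its modulus over $\mathcal Q$. To see this, rescale and expand it in products of Legendre polynomials; the one of degree $j$ is bounded by $1$ on $[-1,1]$ and by $3^j$ on the unit disc. Since $D_l(x^\circ)=0$, we obtain
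$$|D_l(x)|\le n^{-J/2}\qquad\text{for complex }x\text{ with }\|x-x^\circ\|\le n^{-2}.\tag{12}$$

For $(v,t,y)\in\mathbf C^{K+2}$ near $(v^\circ,0,0)$ define
$$\Xi(v,t,y)=\mathcal L_l\log\sum_kv_ke^{\lambda_k\{(1+t)z+y\}}.$$
Up to a factor that does not involve $z$, the sum equals $H(z;x)$ at the parameter
$$\eta=\eta^\circ,\qquad\delta_k=(1+t)\delta_k^\circ,\qquad u_k=\log(v_k/v_K)+(\lambda_k-\lambda_K)y+\tfrac12(\delta_k^2-\delta_K^2).$$
This is a fixed holomorphic map that sends $(v^\circ,0,0)$ to $x^\circ$. We have $\Xi(v,t,y)-\Xi(v^\circ,0,0)=D_l(x)$, and (12) bounds this on the polydisc of radius $n^{-3}$. By Cauchy's estimate, every derivative of $\Xi$ of order between $1$ and $2s$ is at most $(2s)!\,n^{6s-J/2}\le n^{7s-J/2}$ in modulus at the centre.

Write $\omega=\sum_k\alpha_k\lambda_k$ with $|\alpha|=s$, and put $\varphi(z)=e^{\omega z}/H(z)^s$. At the centre, for $0\le i\le j\le s$,
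$$\partial_v^\alpha\,\partial_t^{\,i}\,\partial_y^{\,j-i}\,\Xi=(-1)^{s-1}(s-1)!\,\mathcal L_l\big(z^i\varphi^{(j)}\big).$$
By Leibniz' rule, $(z^p\varphi)^{(s)}$ is a combination of the functions $z^{p-i}\varphi^{(s-i)}$, $0\le i\le p$, whose coefficients sum to at most $(1+s)^s\le n^s$. Since $p-i\le s-i$, the last display covers each of them. □

### 4.3. Completing the lower bound

*Proof of Theorem 2.1, part 3.* Assume first that Condition 2.2 holds. Take $P$ from Lemma 4.1, and let $s=\lceil C_2(\log n)^{1/d}\rceil$, with $C_2\ge1$ to be chosen. Let $P_s$ be the $s$-fold integral of $P$ from $0$, and put $\Psi=P_sH^s$. Since $|P_s|_{4R}\le e^{4R}|P|_{4R}$, we have $|\Psi|_{4R}\le n^Ce^{CsR}$.

Apply Lemma 2.2 with $\rho=4R$, listing each element of $\Gamma_s$ with multiplicity $s+1$. Then $\Delta\le Cs$, and $cs^d\le N\le Cs^d$ by (5). Part (b) and (3) bound $E/H^s-P_s$ on $\Omega$. Cauchy's estimate then gives, on $[-R,R]$,
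$$\big|(E/H^s)^{(s)}-P\big|\le s!\,\kappa^{-s}\,2^{-N}N\,n^Ce^{CsR}.$$
Here $N\ge cC_2^2\log n$ and $sR\le CC_2\log n$, with constants that do not depend on $C_2$. Also $\log(s!\,\kappa^{-s}N)=o(\log n)$. Fix $C_2$ so large that the right side is at most $n^{-2}$.

By Condition 2.2, distinct elements of $\Gamma_s$ differ by at least $e^{-Cs}$. Since now $N\le C\log n$, part (c) shows that the coefficients of $E$ have absolute sum at most $n^{Cs}$.

Take any allocation, and the group $l$ given by Lemma 4.1. If $\mathrm{TV}(g_l,g_*)\le n^{-2J}$, Lemma 4.2 gives
$$\tfrac14\le|\mathcal L_lP|\le n^{-1}+n^{Cs-J/2}.$$
This is false when $J$ is a large enough constant multiple of $s$. Hence
$$\mathrm{TV}(g_l,g_*)\ge n^{-Cs}\ge\exp\{-C(\log n)^{1+1/d}\},$$
and $\Lambda\ge2\,\mathrm{TV}(g_l,g_*)^2$ by Pinsker's inequality.

Without Condition 2.2, replace $\Gamma_s$ by its subset $\{j\lambda_1+(s-j)\lambda_K:0\le j\le s\}$. It has $s+1$ elements, separated by a constant. The same argument then applies with $2$ in place of $d$. □

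## 5. Discussion

Under Conditions 2.1 and 2.2, the best factorisation by equal groups is now known up to the constant in the exponent. The gain over sorting is largest when there are many groups. If $\sqrt n\ll\iota\le n^{1-\epsilon}$, the sorted allocation multiplies the acceptance probability (1) by at most $\exp(-c\iota^2/n)$. The allocation of Algorithm 1 multiplies it by $1-o(1)$.

This does not by itself make the sampler efficient. The remaining factor in (1) and the cost of simulating each $g_l$ are not reduced. The construction is also asymptotic and treats the observations as exact real numbers, so it is not meant for the small samples studied by Dai (2017).

Three questions are left open. The first is the constant in the exponent. The second is the rate on the null set of means where Condition 2.2 fails, for which Theorem 2.1 only places the power of $\log n$ between $1+1/d$ and $3/2$. The third is the rate for groups smaller than every power of $n$.

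## A. Proof of Lemma 2.1

The bound $\max_i|z_i|\le R$ follows from the Gaussian tail. For $|z|\le R$ and $x\in\mathcal Q$ we have $|\log h(z;x)-\log h^\circ(z)|\le C/n$, which gives the bounds on $\mathcal Q$. For the integrals we use the affinity argument for fractional posteriors (Walker and Hjort, 2001), after removing the dependence on the allocation.

### A.1. Bounds for the affinity and the prior

Let $h_0$ denote $h$ with $c_0=0$. Suppose that $h_0(\cdot;x_j)\to h^\circ$ in $L^1$. Then $|\eta_j|$ stays away from $0$ and $\infty$, since otherwise the densities flatten out or concentrate near $K$ points. Along a subsequence, $|\eta_j|$, the weights and the means converge, the means possibly to $\pm\infty$. Distinct normal densities are linearly independent (Teicher, 1963), so the limit has the parameters of $h^\circ$. Thus $x_j$ approaches the finite set of images of $x^\circ$.

At $x^\circ$, the derivative of the map $x\mapsto h_0(\cdot;x)\in L^1$ is injective, because the functions $z^pe^{\lambda_kz}$ are linearly independent. It follows that $\|h_0(\cdot;x)-h^\circ\|_1\ge cm^{-1/10}$ outside $\mathcal N$. For probability densities, $\int(h_0h^\circ)^{1/2}\le1-\|h_0-h^\circ\|_1^2/8$.

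Put $\tilde h=\max(h,n^{-2})$ and $\mathcal A(x)=\int\{\tilde h(z;x)h^\circ(z)\}^{1/2}dz$. If $|\eta|$ is below a small constant, then $\tilde h$ is uniformly small and $\mathcal A\le1/2$. Otherwise, replacing $h_0$ by $\tilde h$ changes the affinity by $O(1/n)$. So $\mathcal A\le1+C/n$ everywhere, and $\mathcal A\le1-cm^{-1/5}$ outside $\mathcal N$. Since $\iota\ge2$, Jensen's inequality gives
$$E\prod_{i=1}^n\Big(\frac{\tilde h(z_i;x)}{h^\circ(z_i)}\Big)^{1/\iota}\le\mathcal A(x)^{2m}\le\begin{cases}C&\text{for all }x,\\ e^{-cm^{4/5}}&\text{for }x\notin\mathcal N.\end{cases}\tag{13}$$

For the prior,
$$\int\pi_0(x)^{1/\iota}(1+|\eta|)^j\,dx\le n^{C(j+1)}\qquad(0\le j\le n).\tag{14}$$
Indeed, the integral over $\delta$ is Gaussian, and $\prod_kp_k^{\varrho_k}\le e^{-c\|u\|}$, so these variables contribute at most $\iota^C$. The integral over $\eta$ is bounded by moments of a Gaussian with variance of order $\iota$, with a singularity at zero no worse than $|\eta|^{-1/2}$.

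By (13), (14) and Markov's inequality, $\int G_*\le n^C$ with high probability. This proves part (a).

### A.2. A bound for all regular allocations

The derivative $\partial_zh$ is a positive function times a sum of $K$ exponentials with linear coefficients. By Rolle's theorem it has at most $2K-1$ zeros, unless it vanishes identically. Also $n^{-2}\le\tilde h\le1+|\eta|$, and $\log h^\circ$ has variation at most $C\log n$ on $[-R,R]$. So $\log(\tilde h/h^\circ)$ has variation at most $C\log\{n(1+|\eta|)\}$ on that interval.

For a regular allocation, summation by parts gives
$$G_l(x)\le\pi_0(x)^{1/\iota}\{n(1+|\eta|)\}^{Cm^{2/3}}\prod_{i=1}^n\Big(\frac{\tilde h(z_i;x)}{h^\circ(z_i)}\Big)^{1/\iota}.$$
The right side depends on neither the allocation nor $l$. By (13) and (14), its integral outside $\mathcal N$ has expectation at most $n^{Cm^{2/3}}e^{-cm^{4/5}}$. Markov's inequality proves part (b). □

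## B. Proof of Lemma 2.2

The space $\mathcal E$ is the solution space of a linear differential equation of order $N$, so $E$ exists and is unique.

Let $e_j(z)$ be the divided difference of $\omega\mapsto e^{\omega z}$ at $\omega_1,\dots,\omega_{j+1}$, and let $\Pi_j(\omega)=\prod_{i\le j}(\omega-\omega_i)$. Then $[\Pi_i(d/dz)e_j](0)$ is the corresponding divided difference of $\Pi_i$. It equals $1$ if $i=j$ and $0$ otherwise. Hence
$$E=\sum_{j<N}\Psi_je_j,\qquad\Psi_j=[\Pi_j(d/dz)\Psi](0).$$
The Hermite–Genocchi formula and Cauchy's estimate give
$$|e_j(z)|\le\frac{|z|^je^{\Delta|z|}}{j!},\qquad|\Psi_j|\le\sum_{i\le j}\binom ji\Delta^{j-i}\frac{i!}{\rho^i}|\Psi|_\rho\le\frac{j!}{\rho^j}e^{\Delta\rho}|\Psi|_\rho.$$
This proves (a). Since $E-\Psi$ vanishes to order $N$ at zero, part (b) follows from (a) and the Schwarz lemma.

The coefficient of $z^pe^{\omega_*z}$ in $e_j$ is
$$\frac1{2\pi\mathrm i\,p!}\oint_{|\omega-\omega_*|=\sigma/2}\frac{(\omega-\omega_*)^p}{\Pi_{j+1}(\omega)}\,d\omega,$$
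which has modulus at most $(2/\sigma)^N$. Since $\sum_{j<N}j!\le N^N$, this proves (c).

For (d), let $\hat E$ be the polynomial of degree less than $L$ that interpolates $E$ at the $y_j$. Hermite's remainder formula on the circle of radius $5\rho$, together with (a) applied to $E$ itself, gives
$$|E-\hat E|_\rho\le\tfrac54\,2^{-L}|E|_{5\rho}\le\tfrac54\,2^{-L}N5^Ne^{10\Delta\rho}|E|_\rho\le\tfrac12|E|_\rho.$$
By Lagrange's formula,
$$|\hat E|_\rho\le\sum_{j=1}^L\frac{(L-1)^{L-1}}{(j-1)!\,(L-j)!}\,|E(y_j)|\le(2e)^{L-1}\max_j|E(y_j)|.$$
The two bounds together prove (d). □
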